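# Smooth Densities, Fractional Gains: The Function Space of Sobolev-Regularized Shallow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Benko, Bousquet, Chlebicka and Miasojedow train an infinitely wide shallow network by penalizing a weighted $L^2$ norm and the Dirichlet energy of its parameter density. They prove that the optimal density is almost $C^3$. We ask what this smoothing in parameter space does to the function that the network computes. For every continuous non-affine activation of at most linear growth, and every admissible radial doubling weight on $\mathbb R^{d+1}$, we identify the functions of finite cost with a generalized Sobolev space given by one explicit formula.

For the weight $1+|\theta|^p$ the formula has a phase transition. With ReLU the space is $H^s$, where $s=\frac{p(d+5)}{2(p+2)}$, so the Dirichlet term adds a positive fraction of a derivative and never a whole one. With tanh, sigmoid, softplus or GELU the space is $H^{p/2}$, whether or not the Dirichlet term is present. We also compute, with its exact constant, the low-pass filter to which training converges locally as the regularization vanishes.

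## 1 Introduction

A penalty on the parameters of a network affects predictions only through the cost that it assigns to functions. For an infinitely wide shallow network
$$f_u(x)=\int_{\mathbb R^{d+1}}\sigma(b+a\cdot x)\,u(\theta)\,d\theta,\qquad \theta=(b,a),$$
this cost is known for several penalties on the *size* of $u$. With $\mathrm{ReLU}^r$ and square-integrable densities on a sphere or a cylinder, it is a Sobolev norm of order $(d+2r+1)/2$ (Bach, 2017; Liu et al., 2025; He and Tian, 2026). For Gaussian weights and spherical inputs, Holzmüller and Schölpple (2026), building on Bietti and Bach (2021), obtain the same order for activations whose only singularity is a jump of the $r$-th derivative at the origin. For smooth activations they prove inclusion in every Sobolev space.

Benko et al. (2026) also penalize the *roughness* of $u$. They minimize
$$\mathscr F^{(f)}_{\alpha,\beta}(u)=\|f-f_u\|_{L^2(D)}^2+E_{\alpha,\beta}(u),\qquad E_{\alpha,\beta}(u)=\alpha\int\omega u^2\,d\theta+\beta\int|\nabla u|^2\,d\theta,$$
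where the weight $\omega$ makes the problem well posed on an unbounded parameter set. They interpret the regularity of the minimizer as a bias toward smooth solutions. That regularity is in $\theta$, however, and predictions are functions of $x$. How many derivatives in $x$ does one derivative in $\theta$ buy?

The expected answer is one. We show that for the usual activations it is less than one, that it depends on the weight, and that it is often zero.

**One formula for all activations.** The cost of a function is equivalent to a weighted $L^2$ norm of its Fourier transform. The Fourier weight is explicit in $\sigma,\omega,\alpha,\beta$. No homogeneity or differentiability of $\sigma$ is needed.

**A fractional gain, or none.** Heuristically, a neuron with $|a|\approx kh$ converts details of $\sigma$ at scale $h$ into oscillations of frequency $k$ in $x$. To select those details, the density must oscillate at scale $h$ in the bias, at a price $\beta h^{-2}$. It must also sit at distance $kh$ from the origin, at a price $\alpha(kh)^p$. The density therefore avoids part of the Dirichlet penalty by moving outward. If $\sigma$ is smooth enough, it uses $h\approx1$ and the Dirichlet penalty becomes negligible.

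**Contributions.**

- **The function space.** Theorem 1 characterizes the finite-cost functions, with equivalence of norms, on every bounded input set.
- **The phase transition.** For power weights, Theorem 2 identifies the smallest possible space and exactly which activations attain it. Theorem 3 gives the Sobolev order for piecewise smooth activations.
- **Consequences for training.** Corollary 4 gives minimax learning rates and the tuning that attains them. Theorem 5 identifies the local limit of the trained predictor.

**Limitations.** The parameter set is all of $\mathbb R^{d+1}$ and the weight grows at most polynomially. Bounded parameter sets, which Benko et al. use in their experiments, are not covered. The constants in Theorem 1 depend on $d$. Theorem 5 excludes the critical exponent and, in one regime, assumes a single leading kink.

**Summary.** The characterizations cited above concern $\beta=0$ and restricted classes of activations. To our knowledge, Theorem 1 is the first that includes the Dirichlet term, and the first for arbitrary activations with a polynomial weight even when $\beta=0$. We use the ridgelet reconstruction formula (Murata, 1996; Candès, 1999; Sonoda and Murata, 2017) in the Fourier form of Sonoda et al. (2021). That work designs a parameter space adapted to $\sigma$ and maps it onto $L^2(\mathbb R^d)$. Here the parameter norm is prescribed and its image is the unknown. Theorem 5 follows the equivalent-kernel idea of Silverman (1984). Position-dependent penalties for wide ReLU networks without a Dirichlet term appear in Jin and Montúfar (2023).

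## 2 From parameter space to function space

### 2.1 Exact characterization of the finite-cost functions

Let $D\subset\mathbb R^d$ be a nonempty bounded Borel set. Let $\sigma$ be continuous and not affine, with $|\sigma(t)|\le C(1+|t|)$. Let $\omega(\theta)=w(|\theta|)$, where $w:[0,\infty)\to[1,\infty)$ is nondecreasing and, for some $C_w,p>0$,
$$w(\lambda t)\le C_w\lambda^pw(t)\quad(\lambda\ge1,\ t\ge0),\qquad \int_{\mathbb R^{d+1}}\frac{(1+|\theta|)^2}{\omega(\theta)}\,d\theta<\infty.\tag{1}$$
The main example is the *power weight* $\omega=1+|\theta|^p$ with $p>d+3$.

Take $\alpha>0$ and $\beta\ge0$, and omit the gradient term when $\beta=0$. By (1), $f_u$ is continuous and $|f_u(x)|\le C(1+|x|)\|u\|_{L^2_\omega}$. Define
$$\|g\|_{\alpha,\beta}^2=\inf\{E_{\alpha,\beta}(u):f_u=g\text{ on }D\},$$
and let $\mathcal H_{\alpha,\beta}(D)$ be the space on which this is finite. It is a reproducing kernel Hilbert space. The trained predictor minimizes $\|f-g\|_{L^2(D)}^2+\|g\|_{\alpha,\beta}^2$ over it.

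Fix a smooth even $\zeta\ge0$, supported in $\{1/2\le|\tau|\le2\}$, with $\sum_{h\in2^{\mathbb Z}}\zeta(h\tau)^2=1$ for $\tau\neq0$. Let $P_h$ be the Fourier multiplier $\zeta(h\tau)$, and let $\sigma_h=P_h\sigma$ be the part of $\sigma$ at scale $h$. For $k\ge1$ set
$$m(k)=\sum_{h\in2^{\mathbb Z}}h^d\int_{\mathbb R}\frac{\sigma_h(t)^2}{\alpha\,w(|t|+kh)+\beta h^{-2}}\,dt.\tag{2}$$
With $\hat G(\xi)=\int G(x)e^{-ix\cdot\xi}dx$, let $H_m$ be the space of real functions on $\mathbb R^d$ with
$$\|G\|_m^2=\int_{\mathbb R^d}\frac{|\hat G(\xi)|^2}{m(1+|\xi|)}\,d\xi<\infty.$$
This is a generalized Sobolev space in the sense of Hörmander (1983, §10.1). It equals $H^s(\mathbb R^d)$ when $m(k)\asymp k^{-2s}$. Lemma A.3 shows that $0<m<\infty$ and that $H_m$ consists of continuous functions. We write $H_m(D)$ and $H^s(D)$ for the spaces of restrictions to $D$, with the quotient norms.

**Theorem 1.** *One has $\mathcal H_{\alpha,\beta}(D)=H_m(D)$, and*
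$$C^{-1}\|g\|_{H_m(D)}\le\|g\|_{\alpha,\beta}\le C\|g\|_{H_m(D)}.$$
*The constant depends only on $d,\sigma,w,\zeta$ and on upper bounds for $\sup_{x\in D}|x|$ and $\beta/\alpha$.*

No regularity of $D$ is required. In particular, the theorem gives the cost of interpolating a finite data set, with constants independent of the number of points.

### 2.2 What the gradient penalty buys

**Theorem 2.** *Let $\omega$ be the power weight and let $D$ have nonempty interior. Then $H^{p/2}(D)\subset\mathcal H_{\alpha,\beta}(D)$. Equality holds if and only if $\hat\sigma$ is a function on $\mathbb R\setminus\{0\}$ and*
$$\mathcal N_p(\sigma):=\int_{\mathbb R\setminus\{0\}}|\tau|^{p-d}|\hat\sigma(\tau)|^2\,d\tau<\infty.$$

Thus the weight caps the smoothness that the penalty can enforce. The criterion for reaching the cap does not involve $\beta$.

Call $\sigma$ *standard* if it is $C^\infty$ outside a finite set $Z$ and $\sigma^{(j)}\in L^1(\mathbb R\setminus Z)$ for every $j\ge2$. All derivatives then have one-sided limits on $Z$. Let $r\ge1$ be the order of the first derivative that jumps, with $r=\infty$ if none does, and put
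$$q=d+2r+1.$$

**Theorem 3.** *Let $\omega$ be the power weight and let $\sigma$ be standard. The following hold with equivalent norms.*

1. *If $q<p$, then $\mathcal H_{\alpha,0}(D)=H^{q/2}(D)$, while for $\beta>0$*
$$\mathcal H_{\alpha,\beta}(D)=H^s(D),\qquad s=\frac p2\cdot\frac{q+2}{p+2}=\frac q2+\frac{p-q}{p+2}.$$
2. *If $q=p$, then $\mathcal H_{\alpha,\beta}(D)=H_m(D)$ with $m(k)\asymp k^{-p}\log(1+k)$, for every $\beta\ge0$.*
3. *If $q>p$, then $\mathcal H_{\alpha,\beta}(D)=H^s(D)$ with $s=p/2$, for every $\beta\ge0$.*

This answers the question of the introduction: the Dirichlet term buys exactly $(p-q)_+/(p+2)$ derivatives.

### 2.3 Consequences for training

In this subsection $\omega$ is the power weight, $\sigma$ is standard with $q\ne p$, the parameters $\alpha,\beta>0$ are fixed, and $s$ is the order given by Theorem 3. Once the space is known, the results of Fischer and Steinwart (2020) give learning rates.

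**Corollary 4.** *Let $D$ be a smooth bounded domain and let $f\in H^\nu(D)$ with $d/2<\nu\le s$. Let $x_1,\dots,x_n$ be independent and uniform on $D$, and let $y_i$ equal $f(x_i)$ plus independent standard Gaussian noise. If $u_n$ minimizes*
$$\frac1n\sum_{i=1}^n(y_i-f_u(x_i))^2+n^{-2s/(2\nu+d)}E_{\alpha,\beta}(u),$$
*then $\|f_{u_n}-f\|_{L^2(D)}^2=O_{\mathbb P}(n^{-2\nu/(2\nu+d)})$, which is the minimax rate.*

At small scales the norm equivalence can be replaced by an exact limit. If $q<p$, assume in addition that $\sigma^{(r)}$ jumps only at the origin, by $J$, and put $\gamma=\frac{q+2}{p+2}$. Define
$$c(x_0)=\begin{cases}\dfrac{(p+2)\sin(\pi\gamma)}{(2\pi)^dJ^2}\,\alpha^\gamma\big(\beta(1+|x_0|^2)\big)^{1-\gamma},&q<p,\\[3mm]\dfrac{\alpha}{(2\pi)^{d-1}\mathcal N_p(\sigma)},&q>p.\end{cases}$$

**Theorem 5.** *Let $x_0$ be an interior point of $D$ and let $f\in L^2(\mathbb R^d)$. Let $u_\varepsilon$ minimize $\mathscr F$ with target $f((x-x_0)/\varepsilon)$ and parameters $(\varepsilon^{2s}\alpha,\varepsilon^{2s}\beta)$. As $\varepsilon\to0$, the functions $y\mapsto(\mathbf 1_Df_{u_\varepsilon})(x_0+\varepsilon y)$ converge in $L^2(\mathbb R^d)$ to the function $g$ given by*
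$$\hat g(\xi)=\frac{\hat f(\xi)}{1+c(x_0)\big(|\xi|^2+(x_0\cdot\xi)^2\big)^s}.$$

Locally, training acts as an anisotropic smoothing spline of order $s$. The two regularization parameters enter the limit through a single number, which is $\alpha^\gamma\beta^{1-\gamma}$ when $q<p$ and $\alpha$ when $q>p$.

The proof also shows that the densities converge after rescaling. A feature of size $\varepsilon$ is carried by hidden weights of size $\varepsilon^{-2/(p+2)}$ when $q<p$, and of size $\varepsilon^{-1}$ when $q>p$.

## 3 Examples

**Example 1: common activations.** Take $p=2d+4$, the exponent chosen by Benko et al. Theorem 3 gives the following Sobolev orders.

| Activation | $r$ | $\beta=0$ | $\beta>0$ |
|---|---|---|---|
| ReLU, leaky ReLU, SELU, hard tanh | $1$ | $\frac{d+3}2$ | $\frac{(d+2)(d+5)}{2(d+3)}$ |
| ELU with unit parameter, softsign ($d\ge2$) | $2$ | $\frac{d+5}2$ | $\frac{(d+2)(d+7)}{2(d+3)}$ |
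| tanh, sigmoid, softplus, GELU, SiLU | $\infty$ | $d+2$ | $d+2$ |

**Example 2: ReLU for $d=1$.** With $p=6$, the Dirichlet term changes the space from $H^2$ to $H^{9/4}$. The denominator of the filter in Theorem 5 is
$$1+\tfrac{2\sqrt2}{\pi}\,\alpha^{3/4}\beta^{1/4}(1+x_0^2)^{5/2}|\xi|^{9/2}.$$

**Example 3: the sine.** For $\sigma=\sin$ only $h=1$ contributes to (2), so $m(k)\asymp k^{1-p}$ for the power weight. The space is $H^{(p-1)/2}(D)$ for every $\beta$. Both $\sin$ and $\tanh$ are bounded and analytic, yet their spaces differ by half a derivative. The behavior of $\sigma$ at infinity therefore matters, and (2) records it through the variable $t$.

## 4 Conclusion

On the whole parameter space, the Sobolev-regularized shallow network is kernel ridge regression in the generalized Sobolev space determined by (2). The weight, introduced to secure integrability, limits how smooth the predictors are forced to be. Below that limit the Dirichlet term adds a fraction of a derivative for standard activations, and at the limit it adds nothing.

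## A Technical appendices

We abbreviate $E=E_{\alpha,\beta}$. The *spectrum* of a function is the support of its Fourier transform, and $\tilde u(\tau,a)$ is the Fourier transform of $u(b,a)$ in $b$. In sums, $h$ runs over $2^{\mathbb Z}$ and $k$ over $1,2,4,\dots$.

Put $I_h=\{1/2\le h|\tau|\le2\}$. Fix a smooth even $\zeta_1$, supported in $\{1/4\le|\tau|\le4\}$ and equal to $1$ near $I_1$. Fix an integer $L>\max(p,d)/2$, and write $\|g\|_*=\|(1+|x|)^{L+1}g\|_{L^2(\mathbb R^d)}$.

### A.1 Proof of Theorem 1

We decompose functions of $x$ by frequency $k$ and the activation by scale $h$. The pair $(k,h)$ corresponds to the region $|a|\approx kh$, $|\tau|\approx1/h$, and different regions are almost orthogonal for $E$. The first two lemmas are of a classical type. We prove them because uniformity in the scale is needed.

A measurable $W:\mathbb R\to(0,\infty)$ is *$A$-moderate* if
$$W(t)\le C_w(1+|t-t'|/A)^p\,W(t')\qquad\text{for all }t,t'.$$
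In that case $1/W$ is $A$-moderate too. Write $\|\psi\|_W^2=\int|\psi|^2W$. By (1), $w(|t|+A)$ is $A$-moderate, and
$$W_{k,h}(t):=\alpha w(|t|+kh)+\beta h^{-2}$$
is $kh$-moderate.

**Lemma A.1.** *Let $\mathcal X$ be a Hilbert space, and let $K:\mathbb R\to\mathcal X$ satisfy $\hat K\in C_c^\infty$ and $\|\hat K^{(l)}(\tau)\|\le\Gamma A^l$ for $0\le l\le L$. If $W$ is $A$-moderate, then $\|K*\psi\|_W\le C\Gamma\|\psi\|_W$ for scalar $\psi$, with $C$ independent of $A$ and $\mathcal X$.*

*Proof.* Take $\vartheta_0\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and put $\vartheta(t)=\vartheta_0(t)-\vartheta_0(2t)$ and $A_j=2^jA$. Then $K=\sum_{j\ge0}K_j$, where $K_0=K\vartheta_0(t/A)$ and $K_j=K\vartheta(t/A_j)$ for $j\ge1$.

For $j\ge1$ we have $K_j=A_j^{-L}(t^LK)\,\vartheta_L(t/A_j)$, where $\vartheta_L=t^{-L}\vartheta\in C_c^\infty$. The $L^1$ norm of a Fourier transform is invariant under dilation of the function. Hence $\sup\|\hat K_j\|\le C\Gamma2^{-jL}$, and this also holds for $j=0$.

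Partition $\mathbb R$ into intervals $Q$ of length $A_j$. On $Q$ we have $K_j*\psi=K_j*(\psi\mathbf 1_{5Q})$, and $\sup_QW\le C2^{jp}\inf_{5Q}W$. Applying Plancherel's theorem for each $Q$ and summing gives
$$\|K_j*\psi\|_W\le C\Gamma2^{-j(L-p/2)}\|\psi\|_W.$$
These bounds are summable in $j$. ∎

**Lemma A.2.** *Let $W$ be $A$-moderate.*

1. *One has $\sum_{h\le2A}\|P_h\psi\|_W^2\le C\|\psi\|_W^2$.*
2. *For finitely many Schwartz functions $v_h$, with $h\le2A$ and spectrum in $I_h$, one has $\|\sum_hv_h\|_W^2\le C\sum_h\|v_h\|_W^2$.*

*Proof.* Apply Lemma A.1 to $\hat K(\tau)=(\zeta(h\tau))_h\in\ell^2$, over a finite set of scales $h\le2A$. At each $\tau$ boundedly many entries are nonzero, and their $l$-th derivatives are $O(A^l)$. This proves (1), and the same bound for the multipliers $P_h'$ with symbols $\zeta_1(h\tau)$. Using the weight $1/W$,
$$\Big|\Big\langle\sum_hv_h,\psi\Big\rangle\Big|=\Big|\sum_h\langle v_h,P_h'\psi\rangle\Big|\le C\Big(\sum_h\|v_h\|_W^2\Big)^{1/2}\|\psi\|_{1/W}.$$
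Statement (2) follows by duality. ∎

On $\mathbb R^d$, let $\Pi_k$ be the multiplier $\zeta(|\xi|/k)^2$ for $k\ge2$, and let $\Pi_1=\mathrm{Id}-\sum_{k\ge2}\Pi_k$.

**Lemma A.3.** *One has $\sum_kk^dm(k)\le C/\alpha$ and $m(1)\ge1/(C\alpha)$. For $\mu=m$ and for $\mu=1/m$,*
$$\mu(1+|\xi|)\le C(1+|\xi-\xi'|)^p\,\mu(1+|\xi'|).\tag{A.1}$$
*Moreover, for $\chi\in C_c^\infty(\mathbb R^d)$ and Schwartz $G$,*
$$\sum_k\mu(k)\|\Pi_k(\chi G)\|_*^2\le C_\chi\int\mu(1+|\xi|)|\hat G(\xi)|^2d\xi.\tag{A.2}$$

*Proof.* Drop $\beta$, substitute $A=kh$, and use Lemma A.2(1):
$$\alpha\sum_kk^dm(k)\le\sum_{A\in2^{\mathbb Z}}A^d\sum_{h\le A}\int\frac{\sigma_h^2\,dt}{w(|t|+A)}\le C\sum_{A\in2^{\mathbb Z}}A^d\int\frac{\sigma^2\,dt}{w(|t|+A)}\le C\int\frac{\sigma(b)^2}{\omega(\theta)}d\theta.$$
The last step uses $\omega(\theta)\le w(|b|+A)$ for $A/2<|a|\le A$. The final integral is finite by (1).

If all $\sigma_h$ vanished, $\hat\sigma$ would be supported at the origin. Then $\sigma$ would be a polynomial of linear growth, hence affine. So $\alpha m(1)$ is positive. It is a nonincreasing function of $\beta/\alpha$, which gives the lower bound.

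By (1), $m(\lambda k)\le m(k)\le C_w\lambda^pm(\lambda k)$ for $\lambda\ge1$. This gives (A.1).

The symbols of the $\Pi_k$ have uniformly bounded derivatives and bounded overlap, and $1+|\xi|\asymp k$ on their supports. By Plancherel's theorem and Leibniz's rule, the left side of (A.2) is at most
$$C\sum_{|\nu|\le L+1}\int\mu(1+|\xi|)\,|(\partial^\nu\hat\chi)*\hat G|^2d\xi.$$
Now use (A.1) and Young's convolution inequality. ∎

In particular $\int m(1+|\xi|)\,d\xi<\infty$, so $H_m$ embeds in the bounded continuous functions.

For Schwartz $g$ and continuous $\psi$ of polynomial growth, the ridgelet transform is
$$R[g,\psi](b,a)=\int g(x)\,\psi(b+a\cdot x)\,dx,\qquad\widetilde{R[g,\psi]}(\tau,a)=\hat g(-\tau a)\hat\psi(\tau).\tag{A.3}$$

**Lemma A.4.** *Let $k\ge1$ and let $W$ be $kh$-moderate. Let $g$ be Schwartz with spectrum in $\{|\xi|\le2k\}$, and let $\psi\in L^2(W)$ have spectrum in $I_h$. Then*
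$$\iint|R[g,\psi](b,a)|^2\,W(b)\,db\,da\le Ch^d\,\|(1+|x|)^Lg\|_2^2\,\|\psi\|_W^2.$$
*The function $R[g,\psi]$ vanishes for $|a|>4kh$. If $\hat g=0$ on $\{|\xi|<k/2\}$, it also vanishes for $|a|<kh/4$.*

*Proof.* The vanishing statements follow from (A.3). As a function of $b$ with values in $\mathcal X=L^2(da)$, the transform equals $K*\psi$, where $\hat K(\tau)(a)=\zeta_1(h\tau)\hat g(-\tau a)$. On the support of this symbol, $|a|\le8kh$.

Each $\tau$-derivative produces either a factor $h\le kh$, or a derivative of $\hat g$ and a factor bounded by $|a|$. The substitution $\xi=-\tau a$ therefore gives
$$\|\hat K^{(l)}(\tau)\|_{\mathcal X}\le C(kh)^l\,h^{d/2}\,\|(1+|x|)^Lg\|_2,\qquad 0\le l\le L.$$
Apply Lemma A.1. ∎

The next lemma is the known ridgelet reconstruction formula. Let $\Lambda$ be the multiplier $(2\pi)^{-d}|\tau|^d$.

**Lemma A.5.** *If $\hat g\in C_c^\infty(\mathbb R^d)$ and $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$, then $u=R[g,\Lambda\psi]$ is Schwartz and $f_u=\big(\int\sigma\psi\big)\,g$.*

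*Proof.* By (A.3), $\tilde u\in C_c^\infty$. For any Schwartz $u$, put $U_x(t)=\int u(t-a\cdot x,a)\,da$. Then
$$f_u(x)=\int\sigma U_x\,dt,\qquad\hat U_x(\tau)=\int e^{-i\tau a\cdot x}\,\tilde u(\tau,a)\,da.\tag{A.4}$$
For our $u$, the substitution $\xi=-\tau a$ gives $\hat U_x=g(x)\hat\psi$. ∎

Fix a real $\chi\in C_c^\infty(\mathbb R^d)$. The next two propositions give the two inclusions.

**Proposition A.6.** *If $E(u)<\infty$, then $\|\chi f_u\|_m^2\le CE(u)$.*

*Proof.* Let $\phi$ be Schwartz and put $\phi_k=\Pi_k(\chi\phi)$, so that $\int\chi f_u\phi=\sum_k\int f_u\phi_k$. The growth bound on $f_u$ and Lemma A.3 give
$$\Big|\int f_u\phi_1\Big|^2\le C\alpha^{-1}E(u)\|\phi_1\|_*^2\le CE(u)\,m(1)\|\phi_1\|_*^2.$$

Let $k\ge2$ and $a\neq0$. The spectrum of $R[\phi_k,\sigma](\cdot,a)$ is compact and avoids the origin. This function therefore equals the finite sum $\sum_hP_hR[\phi_k,\sigma_h](\cdot,a)$, with $P_h$ acting in $b$. By Fubini's theorem,
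$$\int f_u\phi_k\,dx=\int\sum_h\int(P_hu)\,R[\phi_k,\sigma_h]\,db\,da.$$
The term with indices $(k,h)$ is supported in $\Omega_{k,h}=\{kh/4\le|a|\le4kh\}$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{k\ge2}\Big|\int f_u\phi_k\Big|\Big)^2\le\Big(\sum_{k\ge2,\,h}\int_{\Omega_{k,h}}|P_hu|^2W_{k,h}(b)\,d\theta\Big)\Big(\sum_{k\ge2,\,h}\int\frac{|R[\phi_k,\sigma_h]|^2}{W_{k,h}(b)}\,d\theta\Big).$$
By Lemma A.4 and (2), the second factor is at most $C\sum_km(k)\|\phi_k\|_*^2$.

In the first factor, each pair $(a,h)$ meets at most five values of $k\ge2$. For these, $h\le2|a|$ and $w(|b|+kh)\le Cw(|b|+|a|)$. So the first factor is at most
$$C\int\sum_{h\le2|a|}\int|P_hu|^2\big(\alpha w(|b|+|a|)+\beta h^{-2}\big)\,db\,da\le CE(u).$$
Here the $\alpha$ term is controlled by Lemma A.2(1) and $w(|b|+|a|)\asymp\omega$. The $\beta$ term is controlled by Plancherel's theorem, since $h^{-1}\le2|\tau|$ on $I_h$.

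Together with (A.2), these bounds yield
$$\Big|\int\chi f_u\phi\Big|^2\le CE(u)\int m(1+|\xi|)|\hat\phi|^2d\xi.$$
The claim follows by duality. ∎

**Proposition A.7.** *For every $G\in H_m$ there is $u$ with $f_u=\chi G$ on $\mathbb R^d$ and $E(u)\le C\|G\|_m^2$.*

*Proof.* The construction is linear in $G$. Schwartz functions are dense in $H_m$, and point values of $G$ and $f_u$ are continuous in the respective norms. We may therefore assume that $G$ is Schwartz. Put $g_k=\Pi_k(\chi G)$.

*One frequency.* Let $k\ge2$. Choose $t_k>0$ and a finite set $F_k$ of scales such that
$$m_k:=\sum_{h\in F_k}h^d\int_{-t_k}^{t_k}\frac{\sigma_h^2}{W_{k,h}}\,dt\ge\frac{m(k)}2.$$
For $h\in F_k$ define
$$\rho_{k,h}=\frac{\mathbf 1_{[-t_k,t_k]}\,\sigma_h}{m_kW_{k,h}},\qquad\psi_{k,h}=h^dP_h\rho_{k,h},\qquad u_{k,h}=R[g_k,\Lambda\psi_{k,h}].$$
Then $\hat\psi_{k,h}$ is smooth and supported in $I_h$, and
$$\sum_h\int\sigma\psi_{k,h}=1,\qquad\sum_hh^d\|\rho_{k,h}\|_{W_{k,h}}^2=\frac1{m_k}.$$
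By Lemma A.5, $u_k=\sum_hu_{k,h}$ satisfies $f_{u_k}=g_k$.

Lemma A.1, applied to the symbols $|h\tau|^d\zeta(h\tau)$ and $h\tau|h\tau|^d\zeta(h\tau)$, gives
$$\|\Lambda\psi_{k,h}\|_{W_{k,h}}+\|h\Lambda\psi_{k,h}'\|_{W_{k,h}}\le C\|\rho_{k,h}\|_{W_{k,h}}.$$
On the support of $u_{k,h}$ we have $\alpha\omega\le CW_{k,h}(b)$, and $\beta\le h^2W_{k,h}(b)$ everywhere. Also
$$\partial_bR[g,\psi]=R[g,\psi'],\qquad\partial_{a_j}R[g,\psi]=R[x_jg,\psi'],$$
and multiplication by $x_j$ does not enlarge the spectrum. Lemma A.4 now yields
$$\sum_hE(u_{k,h})\le C\|g_k\|_*^2\sum_hh^d\|\rho_{k,h}\|_{W_{k,h}}^2\le\frac{C\|g_k\|_*^2}{m(k)}.\tag{A.5}$$

*The lowest frequency.* Since some $\sigma_{h_0}$ is nonzero, we can fix a real Schwartz $\psi_0$ with spectrum in $I_{h_0}$ and $\int\sigma\psi_0=1$. Put $u_1=R[g_1,\Lambda\psi_0]$. Then $f_{u_1}=g_1$, and Lemmas A.4 and A.3 give
$$E(u_1)\le C(\alpha+\beta)\|g_1\|_*^2\le C\|g_1\|_*^2/m(1).$$

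*Summation.* Consider a finite sum of the $u_{k,h}$ with $k\ge2$, and fix $a\ne0$. Only scales $h\le2|a|$ contribute, each with at most five values of $k$. Group the terms by $h$. Apply Lemma A.2(2) to the sum with $W=w(|b|+|a|)$, and to each of its first partial derivatives with $W=1$. Integrating in $a$ gives
$$E\Big(\sum u_{k,h}\Big)\le C\sum E(u_{k,h}).$$
By (A.5) and (A.2), the series $u=\sum_ku_k$ converges in the norm $E^{1/2}$, and $E(u)\le C\|G\|_m^2$. Finally, $f_u=\sum_kg_k=\chi G$. ∎

*Proof of Theorem 1.* Take $\chi=1$ on a ball centered at the origin that contains $D$. If $g=f_u$ on $D$, then $\chi f_u$ extends $g$, and Proposition A.6 gives the first inequality. If $G\in H_m$ extends $g$, Proposition A.7 gives the second. ∎

### A.2 Proofs of Theorems 2 and 3 and Corollary 4

From here on, constants may depend on $\alpha$ and $\beta$.

*Proof of Theorem 2.* For the power weight,
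$$k^pm(k)=\sum_hh^d\int\frac{\sigma_h(t)^2\,dt}{\alpha(|t|/k+h)^p+k^{-p}(\alpha+\beta h^{-2})}.$$
This is nondecreasing in $k$. Hence $m(k)\ge m(1)k^{-p}$, which proves the inclusion. By monotone convergence, the limit as $k\to\infty$ is $\alpha^{-1}\sum_hh^{d-p}\|\sigma_h\|_2^2$. By Plancherel's theorem, this is finite exactly under the stated condition on $\hat\sigma$. In that case $m(k)\asymp k^{-p}$ and the spaces agree.

Conversely, suppose that the spaces agree. Their norms are then equivalent by the open mapping theorem. Take a nonzero $\chi\in C_c^\infty$ supported in the interior of $D$, and put $G_k=\chi\cos(kx_1)$. By (A.1) and its analogue for power functions,
$$\|G_k\|_m^2\le C/m(k),\qquad\|G_k\|_{H^{-p/2}}\le Ck^{-p/2}.$$
Every extension $G$ of $G_k|_D$ satisfies $\int GG_k=\int G_k^2$, and $\int G_k^2\to\frac12\int\chi^2$. Thus $\|G_k\|_{H^{p/2}(D)}^2\ge k^p/C$ for large $k$. It follows that $k^pm(k)$ is bounded. ∎

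*Proof of Theorem 3.* For each integer $j$ with $2\le j\le r+1$, the distribution $\sigma^{(j)}$ is a finite measure. Hence
$$|\hat\sigma(\tau)|\le C_j|\tau|^{-j}\quad(\tau\ne0),\qquad\|\sigma_h\|_2^2\le C_jh^{2j-1}.\tag{A.6}$$
If $q>p$, these bounds and $p>d+3$ give $\mathcal N_p(\sigma)<\infty$. The previous proof then gives $m(k)\asymp k^{-p}$.

Let $q\le p$, so that $r<\infty$. Then
$$\sigma^{(r+1)}=\sum_{z\in Z}J_z\delta_z+\varrho,\qquad\varrho\in L^1\cap L^\infty,\qquad\sum_zJ_z^2>0.\tag{A.7}$$
Define a Schwartz function $\Phi$ by $\hat\Phi=(i\tau)^{-r-1}\zeta$. By (A.7),
$$\sigma_h(t)=h^r\sum_zJ_z\,\Phi\Big(\frac{t-z}h\Big)+e_h(t),\qquad\|e_h\|_2\le Ch^{r+1}.$$
Choose $t_0$ with $Z\subset(-t_0,t_0)$. As $h\to0$,
$$h^{-2r-1}\int_{-t_0}^{t_0}\sigma_h^2\,dt\longrightarrow\|\Phi\|_2^2\sum_zJ_z^2>0.$$
For a lower bound on $m$, restrict the integrals in (2) to $[-t_0,t_0]$. For an upper bound, drop $|t|$ and use (A.6), with $j=r+1$ for small $h$ and $j=2$ otherwise. For a small fixed $h_0\le1$ this gives
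$$C^{-1}\Sigma(k)\le m(k)\le C\big(\Sigma(k)+k^{-p}\big),\qquad\Sigma(k)=\sum_{h\le h_0}\frac{h^q}{1+(kh)^p+\beta h^{-2}}.$$

Put $h_*=1/k$ if $\beta=0$, and $h_*=k^{-p/(p+2)}$ if $\beta>0$. For $h\ge h_*$ the denominator is comparable to $(kh)^p$. For $h<h_*$ it is comparable to $1$ if $\beta=0$ and to $h^{-2}$ if $\beta>0$, so these terms form a geometric tail. For large $k$,
$$\Sigma(k)\asymp k^{-p}\sum_{h_*\le h\le h_0}h^{q-p}.$$
If $q=p$, this is of order $k^{-p}\log k$. If $q<p$, it is of order $k^{-p}h_*^{q-p}$, which equals $k^{-q}$ for $\beta=0$ and $k^{-p(q+2)/(p+2)}$ for $\beta>0$. Theorem 1 finishes the proof. ∎

*Proof of Corollary 4.* We use Theorems 3.1(ii) and 3.2 of Fischer and Steinwart (2020), in the following form. Let $H$ be a separable reproducing kernel Hilbert space with a bounded measurable kernel whose eigenvalues are of order $j^{-1/p_0}$. Suppose that the noise is Gaussian and that the regression function lies in the power space $[H]^\vartheta$, where $p_0\le\vartheta\le1$ and $[H]^\vartheta\hookrightarrow L^\infty$. Then ridge regression with parameter $n^{-1/(\vartheta+p_0)}$ has squared $L^2$ error $O_{\mathbb P}(n^{-\vartheta/(\vartheta+p_0)})$, and this rate is minimax.

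The function $f_{u_n}$ is the ridge estimator in $H=\mathcal H_{\alpha,\beta}(D)=H^s(D)$. For this space $p_0=d/(2s)$ and $[H]^{\nu/s}=H^\nu(D)\hookrightarrow L^\infty$; see Section 4 of the same paper. Neither fact changes under an equivalent norm. Take $\vartheta=\nu/s$. ∎

### A.3 Proof of Theorem 5

We rescale the problem, solve its limit by the Fourier transform, and prove that the minimal values converge. Convergence of the predictors then follows from the quadratic structure.

*Step 1: rescaling.* Put $\eta=\varepsilon^{p/(p+2)}$ if $q<p$. If $q>p$, put $\eta=1$ and read all powers of $\eta$ as $1$. Set $D_\varepsilon=(D-x_0)/\varepsilon$, $\sigma^\varepsilon(t)=\eta^{-r}\sigma(\eta t)$, and
$$v(b,a)=\eta^{d+1+r}\varepsilon^{-d}\,u\Big(\eta b-\frac\eta\varepsilon a\cdot x_0,\ \frac\eta\varepsilon a\Big).$$
A change of variables gives
$$f_u(x_0+\varepsilon y)=T_\varepsilon v(y):=\iint\sigma^\varepsilon(b+a\cdot y)\,v(b,a)\,db\,da.$$
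The functional minimized by $u_\varepsilon$ becomes $\varepsilon^d\mathcal G_\varepsilon(v)$, where $\mathcal G_\varepsilon(v)=\|f-T_\varepsilon v\|_{L^2(D_\varepsilon)}^2+E_\varepsilon(v)$ and
$$E_\varepsilon(v)=\iint\alpha\omega_\varepsilon v^2+\beta_\varepsilon\big(|\partial_bv|^2+|x_0\partial_bv+\varepsilon\nabla_av|^2\big),$$
$$\omega_\varepsilon=(\varepsilon/\eta)^p+\big(|a|^2+(\varepsilon b-a\cdot x_0)^2\big)^{p/2}.$$
Here $\beta_\varepsilon=\beta$ if $q<p$, and $\beta_\varepsilon=\varepsilon^p\beta$ if $q>p$. Let $v_\varepsilon$ be the minimizer of $\mathcal G_\varepsilon$.

Let $S_\varepsilon$ be the Fourier transform of $\sigma^\varepsilon$ away from the origin. If $q<p$, then (A.7) and the Riemann–Lebesgue lemma give, pointwise,
$$S_\varepsilon(\tau)=\frac{J+\hat\varrho(\tau/\eta)}{(i\tau)^{r+1}}\longrightarrow S(\tau):=\frac J{(i\tau)^{r+1}},\qquad|S_\varepsilon|\le C|S|.$$
If $q>p$, then $S_\varepsilon=S:=\hat\sigma$.

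Call $v$ a *test density* if it is real and $\tilde v\in C_c^\infty(\{\tau\ne0\})$. For such $v$, (A.4) gives
$$\widehat{T_\varepsilon v}(\xi)=(2\pi)^{d-1}\int\overline{S_\varepsilon(\tau)}\,\tilde v(\tau,-\xi/\tau)\,|\tau|^{-d}\,d\tau.\tag{A.8}$$
Define $T_0$ by the same formula with $S$ in place of $S_\varepsilon$.

*Step 2: the limit problem.* Let $\ell(a)^2=|a|^2+(a\cdot x_0)^2$. Put $B=\beta(1+|x_0|^2)$ if $q<p$, and $B=0$ otherwise. With $V(\tau,a)=\alpha\ell(a)^p+B\tau^2$, define
$$E_0(v)=\iint\alpha\ell(a)^pv^2+B|\partial_bv|^2=\frac1{2\pi}\iint V|\tilde v|^2\,d\tau\,da.$$
Let $X$ be the Hilbert space with squared norm $E_0$. Since $\omega_\varepsilon\ge|a|^p$, we have $E_0\le CE_\varepsilon$. Next,
$$\kappa(\xi):=(2\pi)^{d-1}\int\frac{|S(\tau)|^2\,|\tau|^{-d}}{V(\tau,\xi/\tau)}\,d\tau=\frac1{c(x_0)\,\ell(\xi)^{2s}}.$$
For $q>p$ this is the definition of $\mathcal N_p$. For $q<p$ it follows from $2s=p\gamma$ and the beta integral
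$$\int_0^\infty\frac{\tau^{p-q-1}\,d\tau}{A+B\tau^{p+2}}=\frac{\pi A^{-\gamma}B^{\gamma-1}}{(p+2)\sin(\pi\gamma)}.$$
The substitution $\xi=-\tau a$ shows that, for $\phi\in L^2$,
$$\frac1{2\pi}\iint\frac{|S(\tau)\hat\phi(-\tau a)|^2}{V(\tau,a)}\,d\tau\,da=(2\pi)^{-d}\int\kappa|\hat\phi|^2d\xi.\tag{A.9}$$
Define
$$\hat\phi_*=\frac{\hat f}{1+\kappa},\qquad\tilde v_*=\frac{S(\tau)\hat\phi_*(-\tau a)}{V(\tau,a)},\qquad\mathcal G_*=(2\pi)^{-d}\int\frac{|\hat f|^2}{1+\kappa}\,d\xi.$$
Then $\hat g=\kappa\hat\phi_*$ and $f-g=\phi_*$. By (A.9), $\|f-g\|_2^2+E_0(v_*)=\mathcal G_*$.

*Step 3: upper bound.* Truncate $\tilde v_*$ to the set where both $|\tau|$ and $|\tau a|$ lie in $[1/j,j]$. The truncations converge to $v_*$ in $X$. Their images under $T_0$ have Fourier transforms $\kappa_j\hat\phi_*$ with $0\le\kappa_j\uparrow\kappa$, so these images converge to $g$ in $L^2$.

When $\tilde v$ is supported in a fixed compact subset of $\{\tau\neq0\}$, both $E_0(v)$ and $T_0v\in L^2$ are continuous in $\tilde v\in L^2$. Mollification therefore gives test densities $v^j$ with $v^j\to v_*$ in $X$ and $T_0v^j\to g$ in $L^2$.

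For fixed $j$, dominated convergence and (A.8) give $E_\varepsilon(v^j)\to E_0(v^j)$ and $T_\varepsilon v^j\to T_0v^j$ in $L^2(\mathbb R^d)$. Every compact set lies in $D_\varepsilon$ for small $\varepsilon$. Hence
$$\lim_{j\to\infty}\lim_{\varepsilon\to0}\mathcal G_\varepsilon(v^j)=\mathcal G_*.\tag{A.10}$$

*Step 4: lower bound.* Comparison with $v=0$ gives $E_\varepsilon(v_\varepsilon)\le\|f\|_2^2$. Pass to a sequence that realizes $\liminf\mathcal G_\varepsilon(v_\varepsilon)$ and along which $v_\varepsilon\rightharpoonup v$ in $X$.

On $\{a\ne0\}$, the functions $v_\varepsilon$ converge weakly in $L^2_{\rm loc}$, and $\omega_\varepsilon\to\ell^p$ locally uniformly. In the sense of distributions on this set,
$$\omega_\varepsilon^{1/2}v_\varepsilon\to\ell^{p/2}v,\qquad\partial_bv_\varepsilon\to\partial_bv,\qquad x_0\partial_bv_\varepsilon+\varepsilon\nabla_av_\varepsilon\to x_0\partial_bv.$$
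Lower semicontinuity of the $L^2$ norm gives $\liminf E_\varepsilon(v_\varepsilon)\ge E_0(v)$.

Fix an integer $N\ge s$, and let $\phi=\Delta^N\phi_0$ with $\phi_0\in C_c^\infty(\mathbb R^d)$ real. For small $\varepsilon$ the support of $\phi$ lies in $D_\varepsilon$, so
$$\mathcal G_\varepsilon(v_\varepsilon)\ge2\langle f,\phi\rangle-\|\phi\|_2^2-2\iint v_\varepsilon\,R[\phi,\sigma^\varepsilon]+E_\varepsilon(v_\varepsilon).$$
For $a\ne0$, the function $\hat\phi(-\tau a)$ is $\tau^2$ times a Schwartz function of $\tau$. Since $(\sigma^\varepsilon)''$ is a finite measure, the partial Fourier transform of $R[\phi,\sigma^\varepsilon]$ is the function $S_\varepsilon(\tau)\hat\phi(-\tau a)$, with no singular part at $\tau=0$.

By (A.9) and dominated convergence, this function converges in $L^2(V^{-1})$ to $S(\tau)\hat\phi(-\tau a)$. The pairing with $v_\varepsilon$ therefore converges, and its limit is at most
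$$E_0(v)^{1/2}\Big((2\pi)^{-d}\int\kappa|\hat\phi|^2\Big)^{1/2}.$$
Completing the square gives
$$\liminf_{\varepsilon\to0}\mathcal G_\varepsilon(v_\varepsilon)\ge2\langle f,\phi\rangle-(2\pi)^{-d}\int(1+\kappa)|\hat\phi|^2d\xi.$$

The weight $|\xi|^{4N}(1+\kappa)$ is locally bounded and of polynomial growth. Schwartz functions are dense in its $L^2$ space, and $C_c^\infty$ is dense in the Schwartz class. We can thus let $\hat\phi\to\hat\phi_*$ in $L^2(1+\kappa)$, and obtain
$$\liminf_{\varepsilon\to0}\mathcal G_\varepsilon(v_\varepsilon)\ge\mathcal G_*.\tag{A.11}$$

*Step 5: conclusion.* Since $v_\varepsilon$ minimizes a quadratic functional,
$$\|T_\varepsilon v^j-T_\varepsilon v_\varepsilon\|_{L^2(D_\varepsilon)}^2+E_\varepsilon(v^j-v_\varepsilon)=\mathcal G_\varepsilon(v^j)-\mathcal G_\varepsilon(v_\varepsilon).$$
Let $\varepsilon\to0$ and then $j\to\infty$. By (A.10) and (A.11), the right side tends to zero. Combined with Step 3, this shows that $\mathbf 1_{D_\varepsilon}T_\varepsilon v_\varepsilon\to g$ in $L^2(\mathbb R^d)$, which is the claim. Since $E_0\le CE_\varepsilon$, it also shows that $v_\varepsilon\to v_*$ in $X$. ∎
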